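# Sharp regret bounds for search spaces learned from past solutions in meta Bayesian optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta Bayesian optimization often replaces its domain by a finite set of inputs that solved earlier problems. Its regret bounds start after this step and do not account for what the step discards. We compare a learned set with the best set of $n$ inputs for the true, unknown Gaussian process prior. If the prior mean is constant, the maximizers of $N$ past functions have at most $(1-\sqrt{\log n/\log N})^{-1}$ times the regret of the best set, up to lower-order terms, for every kernel. For other means they can fail completely. Maximizing fixed affine combinations of the past functions works for every mean and needs exponentially less data: the factor becomes $(1-\sqrt{2\log n/N})^{-1}$. Both factors are exact, and the second is optimal among all algorithms whose output size is subpolynomial in the size of the domain.

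## 1 Introduction

Bayesian optimization (BO) searches for the maximizer of an expensive function using a prior, most often a Gaussian process (GP). When related functions have been optimized before, the prior can be estimated from them. Wang, Kim and Kaelbling [1] analyze this approach on a finite domain, and on a compact domain with known basis functions.

Their robotic problems come with neither. One of them has a 58-dimensional space of grasps with no suitable metric. Following [2], they obtain a finite domain by keeping the inputs that worked on earlier problems. The analysis then measures regret against the best input that was kept. This leaves a question: *how good is a set of past solutions, compared with the best set that one could choose knowing the prior?*

There is reason to expect a negative answer. A good small set consists of inputs that are nearly optimal for many functions. A past maximizer is exactly optimal for one function and may be useless for all others. On a large domain, the inputs of the best set may never appear as maximizers.

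In this paper, we show that Gaussianity limits this effect, and we determine by how much. With noise-free training functions, the worst-case ratio to the regret of the best $n$ inputs is as follows.

| Method | Prior mean | Exact factor | Finite when |
|---|---|---|---|
| Past maximizers | constant | $(1-\sqrt{\log n/\log N})^{-1}$ | $\log N/\log n>1$ |
| Past maximizers | arbitrary | $\infty$ | never |
| Affine combinations; also the best possible method | constant or arbitrary | $(1-\sqrt{2\log n/N})^{-1}$ | $N/\log n>2$ |

Here the prior variances are bounded, and $n\to\infty$ with the ratio in the last column fixed. "Exact" means that every larger factor holds with additive error $o(1)$, and no smaller factor holds even with additive error $o(\sqrt{\log n})$. The last row concerns methods whose output size is subpolynomial in the domain size.

Our contributions are (1) a guarantee for past solutions that involves no smoothness, dimension or domain size; (2) a method that attains the same factor for every mean from $O(\log n)$ training functions; and (3) matching lower bounds. The guarantees for affine combinations also hold against every adaptive BO policy that knows the prior, with the maximum information gain in place of $\log n$.

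## 2 Background and related work

**Meta BO** with an estimated GP prior is studied in [1, 3, 4]. The regret analyses of [1, 3] take the domain as given. When the prior is known and smooth, the usual discretization is a grid whose size is exponential in the dimension [5].

**Learned search spaces** are common in practice. Past optima are used to initialize BO [6] and to fit a smaller search region [7]. Fauvel et al. [8] weigh the bias of a restricted search space against the cost of searching the full one. Misra et al. [9] control the probability of meeting an optimal active set that has not been seen before. Arguments of that type need exact optima to recur, whereas ours allow every new function to have a new maximizer.

**Solution portfolios** are sets of $n$ solutions chosen to maximize the expected value of their best member [10, 11]. The greedy algorithm, and the matroid algorithm of Drygala et al. [11], recover a constant fraction of the optimal *value* for a known distribution. This does not bound the ratio of *regrets*. Uniform convergence bounds for portfolios [12] use sample sizes that grow linearly in $n$. For Gaussian objectives we obtain a constant regret ratio from logarithmically many samples, at the price of returning more than $n$ solutions. We know of no earlier bound on this ratio for general GPs.

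**Satisficing** is the term of Russo and Van Roy [13] for targeting a nearly optimal action that takes little information to identify. They observe that sampling exactly optimal actions can be arbitrarily wasteful. Our first example in Sec. 5, and our use of information to measure a benchmark, follow their ideas.

**Gaussian geometry** supplies our tools. Comparisons of random and best polytope approximation, surveyed in [14], mostly concern smooth bodies as the number of vertices grows. We use Ehrhard's inequality [15] for lower deviations of a convex function, as Paouris and Valettas [16] do. We also use Neeman's noise stability inequality [17], and Gordon's comparison [18] combined with convex duality, a technique due to Stojnic and developed in [19].

## 3 Problem formulation and notations

Let $\mathfrak X$ be a finite set of any size $M$; compact domains are treated at the end of Sec. 4.2. The functions $f,f_1,\dots,f_N$ are independent samples from $GP(\mu,k)$, where $\mu$ and $k$ are unknown. As in the finite setting of [1], the training data are the vectors $\bar y_i=f_i+\sigma_0\varepsilon_i\in\mathbb R^{\mathfrak X}$, with independent standard Gaussian noise $\varepsilon_i$ and unknown $\sigma_0\ge0$.

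The *discretization regret* of a nonempty set $S\subseteq\mathfrak X$, and its optimum, are

$$L(S)=\mathbb E_f\Big[\max_{x\in\mathfrak X}f(x)-\max_{x\in S}f(x)\Big],\qquad L_n^*=\min_{|S|\le n}L(S).$$

The expected simple regret of any algorithm confined to $S$ equals $L(S)$ plus its expected simple regret within $S$. Our goal is to learn a small set $\hat S$ with $\mathbb E L(\hat S)$ comparable to $L_n^*$.

More generally, a *benchmark* consists of a random observation $U$ about $f$ and a recommendation $s=s(U)\in\mathfrak X$, with $(f,U)$ independent of the training data. Define

$$L_U=\mathbb E\Big[\max_x f(x)-f(s)\Big],\qquad \kappa=\sqrt{2\,\mathrm{KL}(P_{f\mid U}\,\|\,P_f)}.$$

The benchmark has *information level* $\rho$ if $\Pr[\kappa>\sqrt{2\rho}+t]\le e^{-t^2/2}$ for all $t\ge0$.

Two scales enter our bounds. The algorithms need neither of them:

$$\Delta^2=\max_{x,x'}\operatorname{Var}\big(\bar y_1(x)-\bar y_1(x')\big),\qquad \nu=\mathbb E\max_x\bar y_1(x)-\mathbb E\max_xf(x).$$

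We have $\Delta^2\le4\max_xk(x,x)+2\sigma_0^2$ and $0\le\nu\le\sigma_0\sqrt{2\log M}$. In particular, $\nu=0$ for noise-free training data.

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector, $\gamma$ for the standard Gaussian measure, and $\Phi$ for the standard normal distribution function. The Gaussian width of $W\subset\mathbb R^N$ is $w(W)=\mathbb E\max_{a\in W}\langle a,h\rangle$, where $h\sim\mathcal N(0,I_N)$. The expected maximum of $q$ independent standard normals is $\omega_q$, so that $\omega_q/\sqrt{2\log q}\to1$.

## 4 Learned discretizations and their theoretical guarantees

All our methods are instances of Alg. 1, for a set of weights $W\subset\mathbb R^N$ fixed before seeing the data.

> **Algorithm 1** Discretization from training functions
>
> 1. For each $a\in W$, compute $x_a\in\arg\max_{x\in\mathfrak X}\sum_{i=1}^Na_i\bar y_i(x)$.
> 2. Return $\hat S_W=\{x_a:a\in W\}$.

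The analysis rests on one observation. Suppose a benchmark recommends $s$ and has posterior mean $\mu_U$. Suppose also that one of the combinations equals $(1-\theta)\mu_U+\theta y$, where $s$ is within $\tau$ of optimal for $y$. Then the maximizer of this combination loses at most $\theta\tau/(1-\theta)$ relative to $s$ under $\mu_U$, even if it is far from $s$. We show that such combinations form a convex set, of probability roughly $n^{-1/\theta^2}$ or more, and we then study when $W$ reaches it. **All proofs are in the appendix.**

### 4.1 $\mu$ is constant

**Keeping the past maximizers.** Let $\hat S_{\rm past}$ contain one maximizer of each $\bar y_i$. This is Alg. 1 with the coordinate vectors as weights. It requires no record of function values.

**Regret bounds.**

**Theorem 1.** *Assume $\mu$ is constant. For every kernel, all $n,N\ge1$ and every $\theta\in(0,1)$,*

$$\mathbb E L(\hat S_{\rm past})\le\frac{L_n^*+\theta\nu+3\Delta\, nN^{-\theta^2}}{1-\theta}.$$

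The same set satisfies this bound for all $n$ and $\theta$. If $\theta$ exceeds $\sqrt{\log n/\log N}$ by a fixed amount, the last term is polynomially small in $N$. At the other extreme, taking $\theta=1-1/\log N$ for $N\ge3$ gives

$$\mathbb E L(\hat S_{\rm past})\le\big(L_n^*+\nu+23\Delta\,n/N\big)\log N.$$

If each past solution is only within $\eta$ of optimal, Thm. 1 holds with $\nu+\eta$ in place of $\nu$.

### 4.2 $\mu$ is arbitrary

For a general mean, past maximizers have no such guarantee (Sec. 5). We use weights with $\sum_ia_i=1$ and $|a|<1$. These preserve the unknown mean and shrink the fluctuations around it.

**Benchmarks.** For online noise level $\sigma>0$, let $\rho_T=\max\frac12\log\det(I+\sigma^{-2}k(\boldsymbol x,\boldsymbol x))$ be the maximum information gain, where the maximum is over sequences $\boldsymbol x$ of $T$ inputs.

**Lemma 2.** *(a) Recommending the best input of an optimal $n$-point set is a benchmark with $L_U=L_n^*$ and level $\log n$.*

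*(b) Every adaptive policy that makes $T$ queries with independent $\mathcal N(0,\sigma^2)$ noise and then recommends an input is a benchmark with level $\rho_T$. Here $L_U$ is its expected simple regret. The policy may know $\mu$ and $k$.*

**Regret bounds with few candidates.** For a large class of weights, the guarantee depends only on their norm and their Gaussian width.

**Theorem 3.** *Let $\theta\in(0,1)$ and $\rho,u\ge0$. Let $W$ be finite, with $\sum_ia_i=1$, $|a|=\theta$ and $\langle a,a'\rangle\ge0$ for all $a,a'\in W$. If $w(W)\ge\sqrt{2\rho}+2+u$, then for every prior and every benchmark of level $\rho$,*

$$\mathbb E L(\hat S_W)\le\frac{L_U+\theta\nu+5\Delta e^{-u^2/6}}{1-\theta}.$$

To construct such weights, let $N=Bq+1>\theta^{-2}$ and $r=\sqrt{\theta^2-1/N}$. Take an orthonormal basis $(v_{l,j})_{l\le B,\,j\le q}$ of the vectors orthogonal to $1_N$, and set

$$W=\Big\{\frac{1_N}{N}+\frac r{\sqrt B}\sum_{l=1}^Bv_{l,j_l}\;:\;j_1,\dots,j_B\in\{1,\dots,q\}\Big\}.\tag{1}$$

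This set has $q^B$ elements and width $r\sqrt B\,\omega_q$.

**Corollary 4.** *Fix $\theta\in(0,1)$ and $p>1/\theta^2$. There are $C,c>0$ such that, for all large $n$, Alg. 1 with weights of the form (1) uses at most $C\log n$ training functions, returns at most $n^p$ inputs, and satisfies*

$$\mathbb E L(\hat S_W)\le\frac{L_n^*+\theta\nu+5\Delta n^{-c}}{1-\theta}\quad\text{for every prior.}$$

Thus $O(\log n)$ training functions attain the factor that Thm. 1 obtains from $n^p$ of them. For example, $n^{1+\delta}$ candidates give a factor $O(1/\delta)$ for any fixed $\delta\in(0,1)$.

**Regret bounds with few training functions.** To make the most of the data, we use the whole ball

$$W_\theta=\Big\{a:\sum_ia_i=1,\ |a|\le\theta\Big\},$$

which has center $1_N/N$ and radius $r=\sqrt{\theta^2-1/N}$. For $0<\epsilon\le1$, it contains an $\epsilon r$-net of at most $(3/\epsilon)^N$ points.

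**Theorem 5.** *Let $\rho,u\ge0$ and assume $\theta=(\sqrt{2\rho}+3+u)/\sqrt N<1$. Let $W\subseteq W_\theta$ be a finite $\epsilon r$-net with $0<\epsilon\le1$, or let $W=W_\theta$ and $\epsilon=0$. For every prior and every benchmark of level $\rho$,*

$$\mathbb E L(\hat S_W)\le\frac{L_U+\theta\nu+\Delta\big(5e^{-u^2/6}+2\epsilon\theta\sqrt N\big)}{1-\theta}.$$

Taking $\rho=\log n$, $u=(\log n)^{1/4}$ and $\epsilon=1/\log n$ gives the upper bound in the last row of the table. The output size is then bounded independently of $M$. Taking $\rho=\rho_T$ shows that about $8\rho_T$ training functions yield a discretization whose regret is at most twice that of the Bayes-optimal $T$-query policy, up to the additive terms.

This method has a simple description in terms of the sample mean $\hat\mu$ and sample covariance $\hat k$ used in [1]. It keeps the maximizers of the functions within distance $r\sqrt{N-1}\approx\sqrt{2\rho}$ of $\hat\mu$, in the reproducing kernel norm of $\hat k$.

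**Compact domains.** Suppose $\mathfrak X$ is a compact metric space, $f$ has continuous paths, $\sigma_0=0$, and $\operatorname{Var}(f(x)-f(x'))>0$ for $x\ne x'$. Then the bounds of Sec. 4.1 and Sec. 4.2 against $L_n^*$ hold unchanged for finite $W$.

### 4.3 Bounding the factor from below

**Theorem 6.** *Fix $\theta\in(0,1]$ and $C>0$ with $C(1-\theta)<1$. There is $c>0$ such that the following holds for all large $n$. Consider either*

*(a) Alg. 1 with any $N$ and at most $n^{1/\theta^2}$ nonzero weight vectors; or*

*(b) any randomized algorithm that sees $N\le2\theta^{-2}\log n$ training functions and returns at most $M^{o(1)}$ inputs, as $M\to\infty$ with $n,N$ fixed.*

*Then there is a prior on a finite domain, with $\mu=0$, $k(x,x)\le2$ and $\sigma_0=0$, for which the output satisfies*

$$\mathbb E L(\hat S)\ge C\,L_n^*+c\sqrt{\log n}.$$

Part (a) shows that the factor in Thm. 1 is exact, and that no fixed weights improve the exponent in Corollary 4. Part (b) shows that the factor in Thm. 5 is optimal. With $\theta=1$, it rules out every constant factor when $N\le2\log n$. Some limit on the output size is necessary, because $L(\mathfrak X)=0$.

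## 5 Examples

We give three analytical examples; we have not run experiments.

**A safe input that is never optimal.** Let $\mathfrak X=\{0,\dots,m\}$ and $0<\epsilon<1$. Set $f(0)=1-\epsilon$, and let $f(1),\dots,f(m)$ be independent $\mathcal N(0,1/(2\log m))$ variables. As $m\to\infty$, we have $\max f\to1$, $L(\{0\})\to\epsilon$ and $\Delta\to0$. For any fixed $N$, input $0$ is a past maximizer with vanishing probability, so $\mathbb E L(\hat S_{\rm past})\to1$. Hence no finite factor holds for general means.

Averaging pairs of training functions already repairs this. For $N=2q$, the weights $(e_i+e_j)/2$ with $i\le q<j$ have norm $1/\sqrt2$ and width $\omega_q$. For fixed $\delta>0$, large $n$ and $q\ge n^{1+\delta}$, Thm. 3 gives the factor $2+\sqrt2$ for every GP prior.

**A non-Gaussian prior.** Let $\mathfrak X=\{+,-\}\cup\{1,\dots,m\}$ with $m>1/\epsilon$. Draw a uniform sign $\zeta$ and a uniform index $I$, and set $f(\pm)=\pm(1-\epsilon)\zeta$ and $f(i)=\mathbf 1[i=I]-1/m$. This prior is bounded and has mean zero. Yet $L_2^*<\epsilon$, while $L(\hat S_{\rm past})\ge1-N/m$. So Thm. 1 has no distribution-free version.

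**Random polytopes.** Let $\mathfrak X\subset\mathbb R^d$ be any convex body and $f(x)=\langle g,x\rangle$ with $g$ standard Gaussian. Then $L(S)=w(\mathfrak X)-w(\operatorname{conv}S)$, and $\hat S_{\rm past}$ consists of the support points in $N$ uniformly random directions. By Thm. 1 with $\theta=1/2$, their convex hull loses in expectation at most twice the width lost by the best inscribed polytope with $n$ vertices, plus $6\operatorname{diam}(\mathfrak X)\,nN^{-1/4}$. This holds in every dimension and needs no curvature assumption.

## 6 Conclusion

We determined the worst-case regret ratio of a search space built from past solutions under an unknown GP prior. Past maximizers compete with the best $n$ inputs when the mean is constant and $N\ge n^{1+\delta}$. Maximizers of affine combinations do so for every mean when $N\ge(2+\delta)\log n$, and the constant $2$ is optimal.

## A Discussions

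**Caveats.** Our bounds hold in expectation and concern what the learned set contains. The cost of searching that set online is a separate term. The methods of Sec. 4.2 need the training functions on the whole domain, or a solver for their affine combinations.

**Future directions.** Corollary 4 has the best output exponent among fixed weights, and Thm. 5 has the best number of training functions. We have not determined the joint trade-off, or what is possible when the output must have exactly $n$ points.

## B Proofs for Section 4.1

We use four standard facts; see [20] for the first two.

- **Concentration.** If $X$ is an $\ell$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{t(X-\mathbb EX)}\le e^{t^2\ell^2/2}$. Hence $\Pr[X-\mathbb EX\ge t]\le e^{-t^2/(2\ell^2)}$ for $t\ge0$.
- **Isoperimetry.** If $\gamma(A)\ge\Phi(c)$, then $\gamma\{z:\operatorname{dist}(z,A)\le t\}\ge\Phi(c+t)$ for $t\ge0$.
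- **Shifts.** $\Phi(\Phi^{-1}(\gamma(A))-|v|)\le\gamma(A+v)\le\Phi(\Phi^{-1}(\gamma(A))+|v|)$. This follows from the Neyman–Pearson lemma.
- **Ehrhard's inequality** [15], applied to sublevel sets. If $\psi$ is convex, then $t\mapsto\Phi^{-1}(\gamma\{\psi\le t\})$ is concave.

**Lemma 7.** *Let $\psi\ge0$ be convex and $\Delta$-Lipschitz on $\mathbb R^D$. Let $Q$ be a probability measure with $\mathrm{KL}(Q\|\gamma)=\kappa^2/2<\infty$ and mean $b$, and let $\tau=\mathbb E_Q\psi$. Then*

$$|b|\le\kappa,\qquad\mathbb E_\gamma\psi\le\tau+\Delta\kappa,\qquad\gamma\{\psi\le\tau\}\ge\Phi(-\kappa).$$

*Proof.* Suppose $\mathbb E_\gamma e^{tX}\le e^{t^2/2}$ for all $t>0$. The variational formula for relative entropy gives $t\,\mathbb E_QX\le\kappa^2/2+t^2/2$, so $\mathbb E_QX\le\kappa$. Applying this to unit linear functionals and to $(\mathbb E_\gamma\psi-\psi)/\Delta$ proves the first two claims.

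The third claim is trivial for constant $\psi$. Otherwise $\psi$ is unbounded above, so $H(t)=\Phi^{-1}(\gamma\{\psi\le t\})$ is finite, nondecreasing and concave on $(\inf\psi,\infty)$. A distribution function evaluated at its own random variable stochastically dominates a uniform variable. Hence, for $\eta>0$, the variable $X=-H(\psi+\eta)$ is stochastically dominated under $\gamma$ by a standard normal. By Jensen's inequality and the previous paragraph,

$$H(\tau+\eta)\ge\mathbb E_QH(\psi+\eta)\ge-\kappa.$$

Let $\eta\downarrow0$. ∎

**Coordinates.** Put $D=2M$ and $\varphi(x)=(k^{1/2}e_x,\sigma_0e_x)\in\mathbb R^D$. For $z\in\mathbb R^D$ define

$$y_z(x)=\mu(x)+\langle z,\varphi(x)\rangle.$$

We may write $\bar y_i=y_{Ge_i}$, where $G$ is a $D\times N$ standard Gaussian matrix. Then $\sum_ia_i\bar y_i=y_{Ga}$ whenever $\sum_ia_i=1$.

For the new function, take an independent standard Gaussian vector $g=(g',\varepsilon)$ with $f=\mu+k^{1/2}g'$, so that $y_g=f+\sigma_0\varepsilon$. Given a benchmark with $\kappa<\infty$, generate $U$ from $f$, conditionally independently of $g$. The law $Q$ of $g$ given $U$ then has $\mathrm{KL}(Q\|\gamma)=\kappa^2/2$. Define

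$$b=\mathbb E[g\mid U],\qquad\psi(z)=\max_xy_z(x)-y_z(s),\qquad\tau=\mathbb E_Q\psi.$$

These objects depend only on $U$. The function $\psi$ is nonnegative, convex and $\Delta$-Lipschitz. Since $\varepsilon$ is independent of $(f,U)$,

$$y_b(x)=\mathbb E[f(x)\mid U],\qquad\mathbb E\tau=L_U+\nu.\tag{2}$$

For $\theta\in(0,1)$ and compact $W$, also define

$$\Psi(a)=\psi\Big(\frac{Ga-(1-\theta)b}\theta\Big),\qquad A=\{\psi\le\tau\}+\frac{1-\theta}\theta\,b,\qquad d_W=\min_{a\in W}\operatorname{dist}(Ga,\theta A).$$

**Lemma 8.** *The set $A$ is closed and convex, and $\gamma(A)\ge\Phi(-\kappa/\theta)$. Moreover, $\theta\min_W\Psi\le\theta\tau+\Delta d_W$. If $\hat S$ is computed from the training data and contains a maximizer of $y_{Ga}$ for every $a\in W$, then*

$$\mathbb E L(\hat S)\le L_U+\frac\theta{1-\theta}\,\mathbb E\min_W\Psi\le\frac{L_U+\theta\nu+\Delta\,\mathbb Ed_W}{1-\theta}.\tag{3}$$

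*Proof.* The set $A$ is a translate of a sublevel set of $\psi$, so it is closed and convex. Lemma 7 and the shift inequality give

$$\gamma(A)\ge\Phi\Big(-\kappa-\frac{1-\theta}\theta\kappa\Big)=\Phi(-\kappa/\theta).$$

The Lipschitz property gives $\Psi(a)\le\tau+\Delta\operatorname{dist}(Ga/\theta,A)$, which proves the second claim.

Let $x$ maximize $y_{Ga}$, and put $z=(Ga-(1-\theta)b)/\theta$. We have $y_{Ga}=(1-\theta)y_b+\theta y_z$ and $y_{Ga}(x)\ge y_{Ga}(s)$. Therefore

$$(1-\theta)\big(y_b(s)-y_b(x)\big)\le\theta\big(y_z(x)-y_z(s)\big)\le\theta\Psi(a).\tag{4}$$

For a fixed set $S$, Eq. (2) gives $\mathbb E[\max_Sf\mid U]\ge\max_Sy_b$. Hence $L(S)\le L_U+\mathbb E[y_b(s)-\max_Sy_b]$. Since $\hat S$ is independent of $(f,U)$, Eq. (4) yields the first inequality in (3). The second follows from the second claim and Eq. (2). ∎

**Proof of Theorem 1.** Let $U=s$ be the maximizer of $f$ over an optimal $n$-point set, with ties broken in a fixed order. Then $L_U=L_n^*$. If $p_x=\Pr[s=x]$, then $\kappa^2/2=\log(1/p_s)$. So for $t\ge0$,

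$$\Pr[\kappa>t]=\Pr[p_s<e^{-t^2/2}]\le ne^{-t^2/2}.\tag{5}$$

Take $W=\{\theta e_1,\dots,\theta e_N\}$. Since $\mu$ is constant, $y_{\theta Ge_i}$ and $\bar y_i$ have the same maximizers, so Lemma 8 applies to $\hat S_{\rm past}$.

Let $Z$ be the maximum of $N$ independent standard normals, independent of $U$. By isoperimetry and the independence of the columns of $G$,

$$\Pr[d_W>t\mid U]\le\Phi\big((\kappa-t)/\theta\big)^N=\Pr[\kappa-\theta Z\ge t\mid U].$$

Integrating and using (5), with $Z_\pm$ the positive and negative parts of $Z$, we get

$$\mathbb Ed_W\le\mathbb E(\kappa-\theta Z)_+\le n\sqrt{2\pi}\;\mathbb E\,\Phi(-\theta Z_+)+\mathbb EZ_-.$$

For $t\ge0$, write $\Phi(-t)=e^{-t^2/2}\lambda(t)$, where $\lambda(t)=\mathbb E[e^{-t\xi}\mathbf 1_{\xi>0}]\le1$ and $\xi$ is standard normal. Jensen's inequality gives $\lambda(\theta t)\le\lambda(t)^\theta\le\lambda(t)^{\theta^2}$. Thus $\Phi(-\theta t)\le\Phi(-t)^{\theta^2}$. Since $\Phi(-Z)$ is the minimum of $N$ independent uniform variables,

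$$\mathbb E\,\Phi(-\theta Z_+)\le\big(\mathbb E\,\Phi(-Z)\big)^{\theta^2}=(N+1)^{-\theta^2}.$$

Finally, $\mathbb EZ_-=\int_0^\infty\Phi(-t)^N\,dt\le2^{1-N}/\sqrt{2\pi}\le0.4/N$. So $\mathbb Ed_W\le3nN^{-\theta^2}$, and (3) proves the theorem.

For $\eta$-optimal past solutions, the only change is an extra $\theta\eta$ on the right of (4). ∎

## C Proofs for Section 4.2

We use three comparison results.

- **Neeman's inequality** [17]. Let $a_1,\dots,a_l$ be unit vectors with nonnegative inner products, let $G$ be a standard Gaussian matrix, and let $E$ be measurable with $\gamma(E)=\Phi(c)$. Then $\Pr[Ga_j\in E\text{ for all }j]$ is at most its value when $E$ is a half-space, which is $\Pr[\max_j\langle a_j,h\rangle\le c]$.
- **Gordon's inequality** [18; 19, Eq. (9)]. For compact sets $P,V$, a continuous function $\chi$, and independent standard Gaussian $G',g_1,h$,

$$\Pr\Big[\min_{p\in P}\max_{v\in V}\big\{\langle p,G'v\rangle+\chi(p)\big\}<c\Big]\le2\Pr\Big[\min_{p\in P}\max_{v\in V}\big\{|v|\langle g_1,p\rangle+|p|\langle h,v\rangle+\chi(p)\big\}\le c\Big].$$

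- **Sudakov–Fernique with means** [21]. If two continuous Gaussian processes on a compact set have the same mean function, and the increments of the first have no larger variances, then the first has no larger expected maximum.

**Proof of Lemma 2.** Part (a) follows from (5).

For (b), let $U$ consist of the queries, the observations and the policy's random seed. We use a variant of the method of mixtures [22]. Given $U$, the law of $g$ is $\mathcal N(b,\Sigma)$ with $0\prec\Sigma\preceq I$ and $J:=\frac12\log\det\Sigma^{-1}\le\rho_T$. Put $v=\operatorname{tr}(I-\Sigma)$, so that $v\le2J$. Then

$$K:=\kappa^2/2=(|b|^2-v)/2+J.$$

For $\alpha\in(0,1)$, conditioning on $U$ gives

$$1=(1-\alpha)^{D/2}\,\mathbb Ee^{\alpha|g|^2/2}=\mathbb E\Big[\det\Big(I+\tfrac\alpha{1-\alpha}(I-\Sigma)\Big)^{-1/2}e^{\frac\alpha2b^\top(I-\alpha\Sigma)^{-1}b}\Big]\ge\mathbb Ee^{Y},$$

where $Y=\frac\alpha2|b|^2-\frac{\alpha v}{2(1-\alpha)}$. Also,

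$$\alpha K=Y+\frac{\alpha^2v}{2(1-\alpha)}+\alpha J\le Y+\frac{\alpha\rho_T}{1-\alpha}.$$

Hence $\Pr[K>t]\le\exp(-\alpha t+\alpha\rho_T/(1-\alpha))$. For $t>\rho_T$, the infimum over $\alpha$ is $\exp(-(\sqrt t-\sqrt{\rho_T})^2)$. This is the required tail bound for $\kappa=\sqrt{2K}$. ∎

**Lemma 9.** *A benchmark of level $\rho$ has $\mathbb E\kappa\le\sqrt{2\rho}+2$. Let $F$ be a $\sqrt2$-Lipschitz function of a standard Gaussian vector independent of $U$. If $\mathbb EF\ge\sqrt{2\rho}+2+u$ with $u\ge0$, then $\mathbb E(\kappa-F)_+\le\frac52e^{-u^2/6}$.*

*Proof.* Let $h'\sim\mathcal N(0,I_2)$ be independent of $F$. Since $\Pr[|h'|>t]=e^{-t^2/2}$, the variable $\kappa$ is stochastically dominated by $\sqrt{2\rho}+|h'|$. Also $\mathbb E|h'|\le2$, which gives the first claim.

The variable $X=\sqrt{2\rho}+|h'|-F$ is a $\sqrt3$-Lipschitz function of a standard Gaussian vector, with mean at most $-u$. So

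$$\mathbb E(\kappa-F)_+\le\mathbb EX_+\le\int_0^\infty e^{-(u+t)^2/6}\,dt\le\sqrt{3\pi/2}\;e^{-u^2/6}.\qquad∎$$

**Proof of Theorem 3.** Condition on $U$ and fix $t\ge0$. By Lemma 8 and isoperimetry, the set $E=\{z:\operatorname{dist}(z,A)>t/\theta\}$ has $\gamma(E)\le\Phi((\kappa-t)/\theta)$. Let $F=\max_{a\in W}\langle a,h\rangle$. Neeman's inequality for the unit vectors $a/\theta$ gives

$$\Pr[d_W>t\mid U]=\Pr[Ga/\theta\in E\text{ for all }a\in W\mid U]\le\Pr[F\le\kappa-t\mid U].$$

Thus $\mathbb Ed_W\le\mathbb E(\kappa-F)_+$. The function $F$ is $\theta$-Lipschitz with mean $w(W)$, so Lemma 9 and (3) finish the proof. ∎

**Proof of Corollary 4.** The vectors in (1) have coordinate sum $1$, norm $\theta$ and positive inner products. Since $\theta\sqrt p>1$, we can fix $q$ and $c_0>0$ with

$$\theta\sqrt p\;\omega_q/\sqrt{2\log q}=1+2c_0.$$

Take $B=\lfloor p\log n/\log q\rfloor$. Then $|W|\le n^p$, $N=O(\log n)$ and $w(W)=(1+2c_0-o(1))\sqrt{2\log n}$. For large $n$, apply Thm. 3 with $\rho=\log n$ and $u=c_0\sqrt{2\log n}$. This gives the claim with $c=c_0^2/3$. ∎

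The ball $W_\theta$ can contain vectors with negative inner products, so it needs a different argument.

**Lemma 10.** *Let $\xi\sim\mathcal N(0,1)$ and $h\sim\mathcal N(0,I_{N-1})$ be independent of each other and of $U$. Then $\mathbb Ed_{W_\theta}\le2\,\mathbb E(\kappa+\theta\xi-r|h|)_+$.*

*Proof.* Condition on $U$. By rotation invariance,

$$GW_\theta=\{g_0/\sqrt N+G'v:|v|\le r\},$$

where $g_0\in\mathbb R^D$ and $G'\in\mathbb R^{D\times(N-1)}$ are independent and standard Gaussian.

Let $A'\subseteq\theta A$ be nonempty, compact and convex, with support function $\chi_0$. Let $d'\ge d_{W_\theta}$ be the distance between $GW_\theta$ and $A'$. We have $\operatorname{dist}(z,A')=\max_{|p|\le1}\{\langle p,z\rangle-\chi_0(p)\}$, so the minimax theorem gives

$$d'=\max_{|p|\le1}\min_{|v|\le r}\big\{\langle p,g_0/\sqrt N+G'v\rangle-\chi_0(p)\big\}.$$

Suppose $d'>t>0$. By positive homogeneity, the maximum is attained at a unit vector. Replacing $v$ by $-v$, we obtain

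$$\min_{|p|=1}\max_{|v|=r}\big\{\langle p,G'v\rangle+\chi_0(p)-\langle p,g_0\rangle/\sqrt N\big\}<-t.$$

Apply Gordon's inequality conditionally on $g_0$. The vector $g_2=(g_0/\sqrt N-rg_1)/\theta$ is standard Gaussian and independent of $h$, and

$$\Pr[d'>t]\le2\Pr\Big[\max_{|p|=1}\{\langle p,\theta g_2\rangle-\chi_0(p)\}\ge t+r|h|\Big]\le2\Pr\big[\operatorname{dist}(\theta g_2,A')-r|h|\ge t\big].$$

Integrate over $t>0$ and let $A'$ increase to $\theta A$. Dominated convergence gives

$$\mathbb E[d_{W_\theta}\mid U]\le2\,\mathbb E\big[(\theta\operatorname{dist}(g_2,A)-r|h|)_+\mid U\big].$$

By Lemma 8 and isoperimetry, $\operatorname{dist}(g_2,A)$ is stochastically dominated by $(\kappa/\theta+\xi)_+$. Averaging over $U$ proves the lemma. ∎

**Proof of Theorem 5.** The function $F=r|h|-\theta\xi$ is $\sqrt2$-Lipschitz. Since $\operatorname{Var}|h|\le1$, we have $\mathbb E|h|\ge\sqrt{N-2}$. Using $\theta\sqrt N\ge3$,

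$$\mathbb EF\ge\sqrt{(\theta^2-1/N)(N-2)}\ge\sqrt{\theta^2N-3}\ge\theta\sqrt N-1=\sqrt{2\rho}+2+u.$$

Lemmas 8, 9 and 10 now give

$$\theta\,\mathbb E\min_{W_\theta}\Psi\le\theta\,\mathbb E\tau+5\Delta e^{-u^2/6}.\tag{6}$$

With (2) and (3), this proves the case $\epsilon=0$.

For a net, let $a_*$ minimize $\Psi$ over $W_\theta$. Choose $a\in W$ within $\epsilon r$ of $(1-\epsilon)a_*+\epsilon1_N/N$. Then $a=(1-\epsilon)a_*+\epsilon a'$ for some $a'\in W_\theta$. Since $\Psi$ is convex,

$$\min_W\Psi\le(1-\epsilon)\min_{W_\theta}\Psi+\epsilon\max_{W_\theta}\Psi.\tag{7}$$

To bound the maximum, condition on $U$ and put $\delta_x=\varphi(x)-\varphi(s)$, so that $|\delta_x|\le\Delta$. By convexity, it suffices to consider weights of norm $\theta$. For two such weights,

$$\mathbb E\big(\langle Ga,\delta_x\rangle-\langle Ga',\delta_{x'}\rangle\big)^2=\theta^2|\delta_x-\delta_{x'}|^2+\langle\delta_x,\delta_{x'}\rangle|a-a'|^2\le\theta^2|\delta_x-\delta_{x'}|^2+\Delta^2|a-a'|^2.$$

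The right side is the increment variance of $\theta\langle g_1,\delta_x\rangle+\Delta\langle h_1,a\rangle$, for independent standard Gaussian $g_1,h_1$. Divide both processes by $\theta$ and add the mean $\mu(x)-\mu(s)$. The Sudakov–Fernique inequality gives

$$\mathbb E\Big[\max_{a\in W_\theta}\psi(Ga/\theta)\,\Big|\,U\Big]\le\mathbb E_\gamma\psi+\Delta\sqrt N.$$

Also, $\Psi(a)\le\psi(Ga/\theta)+\Delta|b|(1-\theta)/\theta$. By Lemma 7, and since $\mathbb E\kappa\le\theta\sqrt N$ by Lemma 9,

$$\theta\,\mathbb E\max_{W_\theta}\Psi\le\theta\,\mathbb E\tau+\Delta\big(\mathbb E\kappa+\theta\sqrt N\big)\le\theta\,\mathbb E\tau+2\Delta\theta\sqrt N.\tag{8}$$

Substitute (6) and (8) into (7). The theorem follows from (2) and the first inequality in (3). ∎

**Compact domains.** Fix a set $S$ of at most $n$ points, and increasing finite sets $\mathfrak X_j\supseteq S$ with dense union. The bounds hold on each $\mathfrak X_j$, with $L(S)$ in place of $L_n^*$ and with the $\Delta$ of the full domain.

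Under the stated assumptions, each of the finitely many combinations almost surely has a unique maximizer on $\mathfrak X$ [23, Lemma 2.6]. By compactness and continuity, its maximizers on $\mathfrak X_j$ converge to that point. Since $\mathbb E\sup|f|<\infty$, dominated convergence passes the bounds to the limit. Finally, take the infimum over $S$. ∎

## D Proofs for Section 4.3

**Proof of Theorem 6.** Put $\beta=1/\theta\ge1$ and $\ell=\sqrt{2\log n}$. The assumption on $C$ says that $\beta>C(\beta-1)$. Choose $\epsilon\in(0,1)$ small enough that $H=\beta+\sqrt{2\epsilon}$ satisfies $H>C(H-1)$.

**The prior.** The domain consists of $n$ groups of $m$ inputs. Group $j$ has one planted input $(j,\iota_j)$, where the labels $\iota_j$ are independent and uniform on $\{1,\dots,m\}$. The labels are part of the prior and are shared by all functions. Given the labels, let

$$f(j,i)=\big(1-\epsilon+\epsilon\mathbf 1[i=\iota_j]\big)\,\zeta_j+\eta\,\xi_{j,i},\qquad\eta=\frac{\epsilon H\ell}{\sqrt{2\log m}},$$

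where all $\zeta_j$ and $\xi_{j,i}$ are independent standard normals.

We first let $m\to\infty$ with $n$ fixed. Then $\eta\to0$, so eventually $k(x,x)\le2$. In each group, $\eta\max_{i\ne\iota_j}\xi_{j,i}\to\epsilon H\ell$ in $L^1$. With $Z=\max_j\zeta_j$,

$$\mathbb E\max f\to\mathbb E\max\{Z,\ (1-\epsilon)Z+\epsilon H\ell\}.\tag{9}$$

The expected maximum over the $n$ planted inputs tends to $\mathbb EZ$. Hence

$$\limsup_mL_n^*\le\epsilon\,\mathbb E(H\ell-Z)_+.\tag{10}$$

**Few planted inputs are found.** Let $\mathcal J=\{j:(j,\iota_j)\in\hat S\}$. We claim that in both cases, for each $j$,

$$\limsup_m\Pr[j\in\mathcal J]\le n^{-2\epsilon}.\tag{11}$$

In case (a), each combination is distributed as a positive multiple of $f$. The probability that $(j,\iota_j)$ maximizes $f$ within its group tends to $\Pr[\zeta_j\ge H\ell]\le n^{-H^2}$. A union bound over the weights gives $n^{\beta^2-H^2}\le n^{-2\epsilon}$.

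In case (b), let $h_j\in\mathbb R^N$ collect the values of $\zeta_j$ in the training functions. Condition on $h_1,\dots,h_n$, on the other groups' labels, and on the algorithm's random seed. Let $P_i$ be the law of the data when $\iota_j=i$, and let $P_0$ be the law with no planted input in group $j$. These laws are Gaussian with covariance $\eta^2I$. The means of $P_i$ and $P_0$ are at distance $\epsilon|h_j|$.

Let $E_i=\{(j,i)\in\hat S\}$. The size limit gives $\sum_iP_0(E_i)\le m^{o(1)}$. So all but a fraction $1/\log m$ of the indices satisfy $P_0(E_i)\le m^{-1+o(1)}$. For these indices, the shift inequality gives

$$P_i(E_i)\le\Phi\Big(\sqrt{2\log m}\,\Big(\frac{|h_j|}{H\ell}-1+o(1)\Big)\Big),$$

where the $o(1)$ does not depend on the conditioning. Thus $\frac1m\sum_iP_i(E_i)\to0$ whenever $|h_j|<H\ell$. By dominated convergence,

$$\limsup_m\Pr[j\in\mathcal J]\le\Pr[|h_j|\ge H\ell].$$

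Since $\mathbb E|h_j|\le\sqrt N\le\beta\ell$, concentration bounds the right side by $e^{-(H-\beta)^2\ell^2/2}=n^{-2\epsilon}$. This proves (11).

**The value of the output.** For the new function,

$$\max_{\hat S}f\le\max\Big\{(1-\epsilon)Z,\ \max_{j\in\mathcal J}\zeta_j\Big\}+\eta\max_{(j,i)\in\hat S}\xi_{j,i}.$$

The variables $\zeta$ and $\xi$ here are independent of $(\hat S,\mathcal J)$. Since $|\hat S|\le m^{o(1)}$, the expectation of the last term tends to zero.

Put $t=(1-\epsilon)\ell$. The first term is at most

$$t+\sum_{j=1}^n(\zeta_j-\ell)_++\sum_{j\in\mathcal J}(\zeta_j-t)_+.$$

For $v\ge0$ we have $\mathbb E(\zeta_j-v)_+\le e^{-v^2/2}$. Together with (11), this gives

$$\limsup_m\mathbb E\max_{\hat S}f\le t+1+n^{1-2\epsilon}\,n^{-(1-\epsilon)^2}\le(1-\epsilon)\ell+2.\tag{12}$$

**Conclusion.** As $n\to\infty$, we have $Z/\ell\to1$ in $L^1$. Eqs. (9), (10) and (12) therefore give

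$$\liminf_m\big(\mathbb E L(\hat S)-C\,L_n^*\big)\ge\epsilon\ell\,\big(H-C(H-1)-o(1)\big),$$

where the $o(1)$ tends to zero with $n$ and does not depend on the method. For a suitable $c>0$ and all large $n$, the right side is at least $2c\sqrt{\log n}$.

Now fix a sufficiently large $m$. The claimed bound holds on average over the labels, and $L_n^*$ does not depend on them. It therefore holds for at least one fixed choice of labels, which specifies the required prior. ∎
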